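# The cost of accelerating proximal-extragradient type methods: a sharp law for negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction–correction methods for unconstrained monotone variational inequalities in which both steps use arbitrary scalar combinations of the operator values computed so far. Let $\Lambda$ be the Euclidean norm of the sequence of prediction sizes, $B$ the total size of the negative weights in the corrections, and $R$ the initial distance to the solution. For given $N$ and $H$ we construct one skew-symmetric linear problem, of dimension at most $N+3$, on which every run of $N$ iterations with $\Lambda+B\le H$ has residual at least $10^{-5}R/H$. The coefficients may be chosen with full knowledge of the problem. This order is attained for every sequence of proximal parameters and every allowance for $B$ up to their sum. Hence, with bounded prediction sizes, positive step length rules and nonnegative inertia of any depth cannot improve the worst-case order $N^{-1/2}$, and the order $1/N$ requires $B$ to be at least of order $N$. For a constant proximal parameter we also determine the best attainable order on each skew-adjoint problem whose spectral density is comparable to a power near zero, and on large Gaussian skew-symmetric problems.

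*Keywords:* Monotone variational inequality; Proximal point algorithm; Step length; Inertia; Lower bound

## 1. Introduction

Given a closed convex set $C\subset R^n$ and a monotone mapping $F:R^n\to R^n$, consider the problem of finding $x^*\in C$ with

$$
\mathrm{VI}(C,F)\qquad \langle x-x^*,F(x^*)\rangle\ge 0,\quad \forall x\in C. \tag{1.1}
$$

The proximal point algorithm (PPA) [17] solves $y^k=P_C[x^k-\lambda_kF(y^k)]$ and takes $x^{k+1}=y^k$. Solodov and Svaiter [19] allowed a fixed relative error in this equation by adding an extragradient correction. He, Yang and Yuan [11] asked whether that correction could be given a better length, and proposed an optimized, over-relaxed step. Inertial methods [1] pursue the same goal by reusing earlier directions. We determine how much such modifications can gain in order of convergence.

A guarantee for (1.1) must cover $C=R^n$, so we work in that case and measure the residual by $\|F(\cdot)\|$. A *run of length $N$* consists of points and real coefficients satisfying

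$$
\text{(prediction)}\qquad y^k=x^k-\sum_{j=0}^k\mu_{kj}F(y^j),\quad \mu_{kk}\ge0,\quad 0\le k\le N, \tag{1.2}
$$

$$
\text{(correction)}\qquad x^{k+1}=x^k-\sum_{j=0}^kh_{kj}F(y^j),\quad 0\le k<N. \tag{1.3}
$$

Nothing is assumed about how the coefficients are selected. We put

$$
\lambda_k=\sum_{j=0}^k|\mu_{kj}|,\qquad \Lambda=\Big(\sum_{k=0}^N\lambda_k^2\Big)^{1/2},\qquad B=\sum_{k,j}\max\{-h_{kj},0\}. \tag{1.4}
$$

The run is *proximal* if $\mu_{kj}=0$ for $j<k$. In that case $y^k$ is the exact proximal point of $x^k$ with parameter $\lambda_k$.

Write $R=\|x^0-x^*\|$. PPA has $B=0$ and residual at most $R/\Lambda$ [3]. For a constant parameter $\lambda$, its exact worst case is of order $R/(\lambda\sqrt N)$ [9]. Anchoring improves this to $R/(\lambda(N+1))$ [13,14], which is optimal [12,16]. Kim [13] observed that relaxation and inertia had yielded no accelerated guarantee.

The closest earlier obstruction is the $N^{-1/2}$ lower bound of Golowich, Pattathil and Daskalakis [8]. It concerns methods with constant coefficients and a fixed amount of memory. The restriction matters, because Wu, Zheng, Cai and Luo [22] accelerated the extragradient method on bilinear problems by varying its step sizes. Negative momentum and negative steps are also known to help gradient descent–ascent [7,18].

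Our main result is that the best worst-case residual is of order

$$
\frac{R}{\Lambda+B}. \tag{1.5}
$$

The lower bound (Theorem 3.2) holds for all runs with a given bound on $\Lambda+B$, on a single linear problem whose dimension grows with $N$. Positive correction weights do not appear in it, whatever their number or size. The upper bound (Theorem 3.3) holds for arbitrary proximal parameters when the allowance for $B$ lies between $0$ and $\sum\lambda_k$. The rates of PPA and of anchoring are the two ends of this range. Section 4 applies the result to the method of [11] and to inertial methods. Section 5 shows that the same quantities govern individual and random skew problems.

Throughout, $F$ is monotone and Lipschitz continuous, and $x^*$ is a zero of $F$. The letter $i$ denotes the imaginary unit.

## 2. Preliminaries and motivation

As is usual for linear problems (see [15]), we describe a run by scalar functions. Define real rational functions by $p_0=1$ and

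$$
q_k(z)=p_k(z)+z\sum_{j\le k}\mu_{kj}q_j(z),\qquad p_{k+1}(z)=p_k(z)+z\sum_{j\le k}h_{kj}q_j(z). \tag{2.1}
$$

Multiplying all coefficients by $t>0$ multiplies $\Lambda$ and $B$ by $t$ and replaces $q_N(z)$ by $q_N(tz)$.

**Lemma 2.1.** *We have $q_N=u/Q$, where $u$ is a real polynomial of degree at most $N$ and $Q(z)=\prod_{k\le N}(1-\mu_{kk}z)$. Moreover,*

$$
1\le |Q(i\theta)|^2\le e^{\Lambda^2\theta^2}\quad\text{for real }\theta. \tag{2.2}
$$

*If $F(x)=M(x-x^*)$, with $M$ bounded and skew-adjoint on a real Hilbert space, then $y^N-x^*=q_N(-M)(x^0-x^*)$.*

**Proof.** Let $Q_k=\prod_{j\le k}(1-\mu_{jj}z)$ and $Q_{-1}=1$. Induction in (2.1) shows that $p_kQ_{k-1}$ and $q_kQ_k$ are polynomials of degree at most $k$. Inequality (2.2) follows from $1\le1+\mu^2\theta^2\le e^{\mu^2\theta^2}$. The last assertion follows by induction from (1.2) and (1.3), since $I+\mu_{kk}M$ is invertible. □

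We need two classical results. The first is Hirschman's three lines theorem at the midpoint of a strip.

**Lemma 2.2** [20, Chapter V, Lemma 4.2]. *Let $f$ be holomorphic near the strip $0\le\operatorname{Re}\zeta\le\psi$, with $\log|f(\zeta)|\le c(1+|\operatorname{Im}\zeta|)$ on the strip. Then*

$$
2\log|f(\psi/2)|\le\int_{-\infty}^{\infty}\big(\log|f(it)|+\log|f(\psi+it)|\big)w(t)\,dt,\qquad w(t)=\frac1{\psi\cosh(\pi t/\psi)} .
$$

The standard formula $\int_{-\infty}^\infty\cosh(vt)/\cosh(\pi t)\,dt=1/\cos(v/2)$, valid for $|v|<\pi$, gives

$$
\int w(t)\,dt=1,\qquad \int\cosh(2t)\,w(t)\,dt=\frac1{\cos\psi}\quad(\psi<\pi/2). \tag{2.3}
$$

The second result is Gauss–Hermite quadrature for the weight $g(\theta)=e^{-\theta^2/10}$.

**Lemma 2.3.** *For each $n\ge1$ there are distinct nodes $\theta_1,\dots,\theta_n$ and weights $g_j>0$, symmetric about the origin, such that $\sum_jg_j\Phi(\theta_j)=\int\Phi g\,d\theta$ for all polynomials $\Phi$ of degree less than $2n$. They satisfy*

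$$
\theta_j^2\le20n,\qquad \sum_jg_je^{\theta_j^2/20}<8. \tag{2.4}
$$

**Proof.** The first assertion is in [21, Section 3.4]. The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{5j}$, $1\le j<n$. Thus $|\theta_j|\le2\sqrt{5n}$.

The function $e^{\theta^2/20}$ has a nonnegative derivative of order $2n$. Therefore the polynomial of degree less than $2n$ that matches its values and first derivatives at the nodes lies below it. Integrating this polynomial against $g$ bounds the sum in (2.4) by $\sqrt{20\pi}<8$. □

Lower bounds for PPA are usually obtained from one plane rotation. That approach fails once old directions may be reused. For example, identify $R^2$ with the complex plane and let $F(x)=ix$. Six steps $x^{k+1}=x^k-F(x^k)$ give $x^6=8ix^0$, and then

$$
x^7=x^6-8F(x^0)=0.
$$

This run has $\Lambda=B=0$. After rescaling, it solves any prescribed rotation exactly. The question is therefore whether positive weights can reduce the error over a whole range of frequencies at once.

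## 3. Main results

We fix

$$
\delta=\frac1{400},\qquad \psi=\arccos\frac1{20}>\frac32,\qquad a=\sin\frac\psi2=\sqrt{\frac{19}{40}}<0.69,
$$

and define a probability density $W$ on the real line by $W(\sinh t)=w(t)/\cosh t$. By (2.3),

$$
W\le\frac23,\qquad \int\theta^2W\,d\theta=9.5,\qquad \int\log|\theta|\,W\,d\theta\ge\frac23\int_{-1}^1\log|\theta|\,d\theta=-\frac43. \tag{3.1}
$$

All our lower bounds come from the following inequality. It resembles the integral constraints of Bode type in feedback theory [6]: a strong reduction at some frequencies forces an increase at others.

**Theorem 3.1.** *For any $N$ and any coefficients with $\mu_{kk}\ge0$ and $\Lambda+B\le\delta$,*

$$
\int\log|q_N(i\theta)|\,W(\theta)\,d\theta\ge-2. \tag{3.2}
$$

*Consequently, the polynomial $u$ of Lemma 2.1 satisfies*

$$
\int\theta^{2l}|u(i\theta)|^2g(\theta)\,d\theta\ge e^{-3l-5},\qquad l=0,1,2,\dots \tag{3.3}
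$$

The proof finds a number $T\ge0$ such that $q_N(z)e^{-Tz}$ is bounded below at $z=a$ and has controlled growth on a hyperbola to the right of $a$. The next two propositions establish these facts. In both we assume $\Lambda+B\le\delta$.

Join $p_k$ to $p_{k+1}$ by adding the terms $zh_{kj}q_j$ with $h_{kj}\ne0$ one after another, letting each coefficient vary linearly from $0$ to $h_{kj}$. This gives a polygonal path of rational functions $P$ from $p_0$ to $p_N$. We call each segment a *move using $j$*. The move is positive or negative according to the sign of $h_{kj}$.

**Proposition 3.1.** *The numbers $p_k(a)$ and $q_k(a)$ are positive, and $\kappa_k=p_k(a)/q_k(a)$ satisfies $|\kappa_k-1|\le\lambda_k$. The path has a piecewise smooth parametrization $P(s,\cdot)$, with $P(s_k,\cdot)=p_k$ and $0=s_0\le\dots\le s_N=T$, such that on a move using $j$*

$$
\partial_sP(s,z)=\pm z\,\chi(s)\,\kappa_j\,e^{a(s-s_j)}q_j(z),\qquad 0<\chi(s)\le1. \tag{3.4}
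$$

*The sign is that of the move. The negative moves have total duration at most $1.01B$, and*

$$
q_N(a)e^{-aT}\ge e^{-0.01}. \tag{3.5}
$$

**Proof.** At each position on the path let $\bar P$ be the largest value of $|P(a)|$ reached so far. Let $\bar p_k$ be its value at $p_k$. From (2.1),

$$
\max_{j\le k}|q_j(a)|\le\bar p_k+\delta\max_{j\le k}|q_j(a)|,\qquad\text{so}\qquad \max_{j\le k}|q_j(a)|\le\frac{\bar p_k}{1-\delta}. \tag{3.6}
$$

Suppose inductively that $q_j(a)>0$ for $j<k$. Up to $p_k$, the value $P(a)$ then decreases only on negative moves. Its total decrease up to any position is at most $aB\bar P/(1-\delta)\le\delta\bar P$. Since $P(a)$ starts at $1$, the maximum $\bar P$ must have been attained at a positive value. Therefore

$$
P(a)\ge(1-\delta)\bar P>0. \tag{3.7}
$$

By (2.1), (3.6) and (3.7),

$$
|q_k(a)-p_k(a)|\le a\lambda_k(1-\delta)^{-2}p_k(a)\le0.7\lambda_kp_k(a).
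$$

Thus $q_k(a)>0$, which completes the induction, and $|\kappa_k-1|\le\lambda_k$.

On a move using $j$, let $c$ be the absolute value of the varying coefficient. Define the parameter $s$ by $ds=q_j(a)\,dc/P(a)$. Then

$$
\partial_sP(s,z)=\pm z\,q_j(z)\frac{P(s,a)}{q_j(a)},\qquad \partial_s\log P(s,a)=\pm a.
$$

The second identity shows that $\chi(s)=P(s,a)e^{-a(s-s_j)}/p_j(a)$ lies in $(0,1]$. The first is then (3.4).

By (3.6) and (3.7), $ds\le(1-\delta)^{-2}dc$. Hence the total duration $T_-$ of the negative moves is at most $1.01B$. Finally,

$$
q_N(a)e^{-aT}=\kappa_N^{-1}e^{-2aT_-}\ge e^{-3\delta}\ge e^{-0.01}. \qquad\square
$$

Equation (3.4) is a delay equation. We estimate its solution only at the times when a running maximum increases, following the idea of Razumikhin [10, Chapter 5].

**Proposition 3.2.** *If $z=\sin(\psi+it)$ with $t$ real, then*

$$
|q_N(z)e^{-Tz}|\le2\exp\big(\tfrac1{10}\cosh^2t\big). \tag{3.8}
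$$

**Proof.** We have $z=\sin\psi\cosh t+i\cos\psi\sinh t$. Write $z=re^{i\phi}$ and $(z-a)/r=\beta+i\sin\phi$. Since $r^2=\sinh^2t+\sin^2\psi$,

$$
0.998\le r\le\cosh t,\qquad |\sin\phi|\le\tfrac1{20},\qquad\cos\phi\ge0.998,\qquad\beta=\cos\phi-a/r\ge0.3. \tag{3.9}
$$

For $0\le\mu\le\delta$ we also have

$$
|1-\mu z|^2=(\mu\cosh t-\sin\psi)^2+(1-\mu^2)\cos^2\psi\ge21^{-2}. \tag{3.10}
$$

Set

$$
Y(s)=e^{-sz}P(s,z),\qquad Z_k=e^{-s_kz}q_k(z),\qquad\varepsilon_k=45\lambda_kr,
$$

and for $s_k\le s\le T$ define

$$
m_k(s)=\max\Big\{\max_{0\le s'\le s}|Y(s')|,\ \tfrac12\max_{j\le k}|Z_j|\Big\}.
$$

Put $m_{-1}(0)=1$. We bound the growth of this maximum at predictions and during corrections.

*Predictions.* By (2.1),

$$
(1-\mu_{kk}z)(q_k-p_k)=z\Big(\mu_{kk}p_k+\sum_{j<k}\mu_{kj}q_j\Big).
$$

Multiply by $e^{-s_kz}$ and use (3.10) and $\operatorname{Re}z\ge0$. This gives

$$
|Z_k-Y(s_k)|\le42\lambda_kr\,m_{k-1}(s_k).
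$$

It follows that

$$
m_k(s_k)\le\max\{1,(1+\varepsilon_k)/2\}\,m_{k-1}(s_k)\le e^{\varepsilon_k^2}m_{k-1}(s_k), \tag{3.11}
$$

and, since $|\kappa_k-1|\le\lambda_k$,

$$
|\kappa_kZ_k-Y(s_k)|\le(2+42r)\lambda_km_k(s_k)\le\varepsilon_km_k(s_k). \tag{3.12}
$$

*Corrections.* Let $s_k<s<s_{k+1}$ be interior to a move using $j$. Write $m=m_k$ and $\tau=r(s-s_j)$. Equation (3.4) becomes

$$
Y'(s)=z\big[\pm\chi e^{-(\beta+i\sin\phi)\tau}\kappa_jZ_j-Y(s)\big]. \tag{3.13}
$$

In particular,

$$
|Y'(s)|\le3.01\,r\,m(s). \tag{3.14}
$$

The function $m$ is nondecreasing and Lipschitz, and it is locally constant wherever $|Y|<m$. Hence, at almost every $s$ with $m'(s)>0$,

$$
|Y(s)|=m(s),\qquad (\log m)'=\operatorname{Re}(Y'/Y).
$$

By (3.14), all negative moves together increase $\log m$ by at most $3.01r\cdot1.01B\le4rB$.

Now consider such a time $s$ on a positive move. Put

$$
\xi=Y(s_j)/Y(s),\qquad \eta=\chi e^{-(\beta+i\sin\phi)\tau}\xi .
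$$

Then $|\xi|\le1$. Integrating (3.14) over $[s_j,s]$, where all earlier maxima are at most $m(s)$, gives $|\xi-1|\le3.01\tau$. Therefore

$$
\operatorname{Re}\eta-1\le e^{-\beta\tau}-1\le-\beta\tau e^{-\beta\tau},\qquad
|\operatorname{Im}\eta|\le e^{-\beta\tau}\big|e^{-i\tau\sin\phi}\xi-1\big|\le3.06\,\tau e^{-\beta\tau}.
$$

Using (3.12) in (3.13), and then (3.9), we obtain

$$
\begin{aligned}
\frac1r(\log m)'&\le\varepsilon_je^{-\beta\tau}+\cos\phi\,(\operatorname{Re}\eta-1)+|\sin\phi|\,|\operatorname{Im}\eta|\\
&\le e^{-\beta\tau}\big(\varepsilon_j-0.299\tau+0.153\tau\big)\\
&\le\max\{\varepsilon_j-\tau/8,0\}.
\end{aligned} \tag{3.15}
$$

The final bound also holds where $m'=0$. The moves that use a given $j$ occupy nonoverlapping subintervals of $[s_j,T]$. So all positive moves using $j$, taken over the whole run, increase $\log m$ by at most

$$
\int_0^\infty\max\{\varepsilon_j-\tau/8,0\}\,d\tau=4\varepsilon_j^2 .
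$$

This bound does not depend on the number or the size of the positive weights.

Adding these contributions to those in (3.11), we find

$$
\log m_N(T)\le5\sum_{k=0}^N\varepsilon_k^2+4rB=10125\Lambda^2r^2+4rB\le0.064r^2+0.01r\le\frac{r^2}{10}.
$$

Since $|Z_N|\le2m_N(T)$ and $r\le\cosh t$, inequality (3.8) follows. □

**Proof of Theorem 3.1.** Let $f(\zeta)=q_N(\sin\zeta)e^{-T\sin\zeta}$. On the strip $0\le\operatorname{Re}\zeta\le\psi$, the function $\sin\zeta$ has nonnegative real part, and its real values lie in $[0,1]$. The poles of the rational function $q_N$ are real and at least $400$. Thus Lemma 2.2 applies to $f$.

We have $|f(it)|=|q_N(i\sinh t)|$, and (2.3) gives $\int\cosh^2t\,w(t)\,dt=10.5$. By (3.5) and (3.8),

$$
-0.02\le\int\log|q_N(i\theta)|\,W(\theta)\,d\theta+\log2+1.05,
$$

which proves (3.2). Next, $|u(i\theta)|\ge|q_N(i\theta)|$ by (2.2). Jensen's inequality and (3.1) now give

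$$
\int\theta^{2l}|u(i\theta)|^2g\,d\theta\ge\int\theta^{2l}|q_N(i\theta)|^2g\,W\,d\theta\ge\exp\Big(-\frac{8l}3-4-0.95\Big),
$$

and (3.3) follows. □

Quadrature turns (3.3) into a problem of finite dimension.

**Theorem 3.2.** *Let $N\ge0$ and $H>0$, and let $n\ge N+2$ be even. There are a point $x^0\ne0$ in $R^n$ and an invertible skew-symmetric matrix $M$, with $\|M\|\le\sqrt n/(80H)$, that have the following property. For $F(x)=Mx$, every run of length $N$ from $x^0$ with $\Lambda+B\le H$ satisfies*

$$
\min_{0\le k\le N}\min\big\{\|F(x^k)\|,\|F(y^k)\|\big\}\ge10^{-5}\,\frac{\|x^0-x^*\|}{H}. \tag{3.16}
$$

**Proof.** First let $H=\delta$. Since $n$ is even, the nodes of Lemma 2.3 are nonzero. Let $M$ be block diagonal, with one block

$$
\begin{pmatrix}0&-\theta_j\\ \theta_j&0\end{pmatrix}
$$

for each positive node. Give the corresponding component of $x^0$ the squared norm $2g_je^{\theta_j^2/20}$. Then $x^*=0$, $\|x^0\|^2<8$ and $\|M\|\le\sqrt{20n}$.

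By (2.2), $|Q(i\theta)|^2\le e^{\theta^2/20}$. The polynomial $\theta^2|u(i\theta)|^2$ has degree at most $2N+2<2n$. Lemmas 2.1 and 2.3 and inequality (3.3) therefore give

$$
\begin{aligned}
\|F(y^N)\|^2&=\sum_{j=1}^ng_je^{\theta_j^2/20}\theta_j^2|q_N(i\theta_j)|^2\\
&\ge\sum_{j=1}^ng_j\theta_j^2|u(i\theta_j)|^2=\int\theta^2|u(i\theta)|^2g\,d\theta\ge e^{-8}.
\end{aligned}
$$

Stopping the run at iteration $k$ gives the same bound for $y^k$. If we also replace the last prediction by $y^k=x^k$, we obtain it for $x^k$. Neither change increases $\Lambda+B$.

For general $H$, replace $M$ by $(\delta/H)M$. A run for this matrix is a run for the original one with all coefficients multiplied by $\delta/H$. The result follows from $\delta e^{-4}/\sqrt8>10^{-5}$ and $\delta\sqrt{20}<1/80$. □

To show that (3.16) has the right order, we combine two known methods. The first phase below is the anchored method of [13,14] with variable parameters, and its analysis uses the usual potential function (compare [4]). Put $S_k=\lambda_0+\dots+\lambda_k$ and $S_{-1}=0$.

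**Algorithm.** Choose $x^0$, positive parameters $\lambda_0,\dots,\lambda_N$ and an index $K\in\{0,\dots,N\}$. For $k=0,\dots,N$:

*Step 1.* If $1\le k\le K$, set

$$
x^k=x^0+\frac{S_{k-1}}{S_k}\big(y^{k-1}-\lambda_kF(y^{k-1})-x^0\big). \tag{3.17}
$$

If $k>K$, set $x^k=y^{k-1}$.

*Step 2.* Solve $y^k=x^k-\lambda_kF(y^k)$.

For fixed parameters and $b\ge0$, consider all rules that produce proximal runs with $B\le b$. Let $\mathcal E(b)$ be the infimum, over these rules, of the supremum of $\|F(y^N)\|/\|x^0-x^*\|$ over all $n$, $F$ and $x^0\ne x^*$.

**Theorem 3.3.** *For all positive $\lambda_0,\dots,\lambda_N$ and all $0\le b\le S_N$,*

$$
\frac{10^{-5}}{\Lambda+b}\le\mathcal E(b)\le\frac3{\Lambda+b}. \tag{3.18}
$$

*The Algorithm achieves the upper bound with an index $K$ that depends only on $b$ and the parameters.*

**Proof.** The lower bound is Theorem 3.2. For the upper bound write $v^k=F(y^k)$.

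If $k>K$, then $y^k-y^{k-1}=-\lambda_kv^k$, and monotonicity gives $\|v^k\|\le\|v^{k-1}\|$. For $K=0$ the Algorithm is PPA and $B=0$. Summing $\lambda_k^2\|v^k\|^2\le\|x^k-x^*\|^2-\|y^k-x^*\|^2$ then gives $\|v^N\|\le R/\Lambda$.

For general $K$ put $E_k=\langle v^k,y^k-x^0\rangle+S_k\|v^k\|^2$, so that $E_0=0$. For $1\le k\le K$, formula (3.17) yields the two expressions

$$
\begin{aligned}
y^k-y^{k-1}&=-\frac{\lambda_k}{S_{k-1}}\big(y^k-x^0+S_kv^k\big)-\lambda_kv^{k-1}\\
&=-\frac{\lambda_k}{S_k}\big(y^{k-1}-x^0+S_{k-1}v^{k-1}\big)-\lambda_kv^k.
\end{aligned}
$$

Take the inner product of the first with $v^k$ and of the second with $v^{k-1}$, and subtract:

$$
0\le\langle v^k-v^{k-1},y^k-y^{k-1}\rangle=\lambda_k\Big(\frac{E_{k-1}}{S_k}-\frac{E_k}{S_{k-1}}\Big).
$$

Hence $E_K\le0$, and

$$
S_K\|v^K\|^2\le\langle v^K,x^0-y^K\rangle\le\langle v^K,x^0-x^*\rangle .
$$

Thus $\|v^N\|\le\|v^K\|\le R/S_K$.

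It remains to count the negative weights. For $1\le k\le K$,

$$
x^0-x^k=\frac{S_{k-1}}{S_k}\big[(x^0-x^{k-1})+(\lambda_{k-1}+\lambda_k)v^{k-1}\big].
$$

By induction, $x^0-x^k$ is a nonnegative combination of $v^0,\dots,v^{k-1}$ with total weight $S_{k-1}$. The step from $x^{k-1}$ to $x^k$ therefore has negative weights of total size $\lambda_kS_{k-2}/S_k\le\lambda_k$. Later steps have none, so $B\le S_K-\lambda_0$.

Let $K'$ be the largest index with $S_{K'}-\lambda_0\le b$. Then $b\le S_{K'}+\Lambda$, by maximality if $K'<N$ and by assumption if $K'=N$. Consequently $\Lambda+b\le3\max\{\Lambda,S_{K'}\}$. Take $K=0$ if $\Lambda\ge S_{K'}$, and $K=K'$ otherwise. □

The upper bound also holds for (1.1) with any closed convex $C$. One projects in Step 2 and, elsewhere, replaces $F(y^k)$ by $v^k=(x^k-y^k)/\lambda_k\in F(y^k)+N_C(y^k)$, where $N_C$ is the normal cone.

## 4. Relation to He–Yang–Yuan's method

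For $C=R^n$, the correction in [11] is

$$
x^{k+1}=x^k-\gamma_k\alpha_k^*\lambda_kF(y^k),
$$

where $\alpha_k^*>0$ is the optimized step and $\gamma_k\in(0,2)$. The method of [19] is the case $\gamma_k\alpha_k^*=1$. Both have $B=0$.

The exact proximal point satisfies their inexactness criteria, so our lower bounds limit any guarantee based on those criteria. Inner iterations of the form (1.2) are covered too, as iterations with all $h_{kj}=0$. They are then counted in $N$ and $\Lambda$. The extragradient method is included in this way, and Popov's method is included directly.

A general relaxed inertial method starts from $\hat x^0=x^0$ and takes

$$
x^k=\hat x^k+\sum_{j=1}^k\omega_{kj}(\hat x^j-\hat x^{j-1}),\qquad y^k=x^k-\lambda_kF(y^k),\qquad \hat x^{k+1}=x^k-\gamma_k\lambda_kF(y^k), \tag{4.1}
$$

with arbitrary $\omega_{kj}\ge0$ and $\gamma_k\ge0$. By induction, each $\hat x^{k+1}-\hat x^k$ is a nonnegative combination of $-F(y^0),\dots,-F(y^k)$. The same is then true of

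$$
x^{k+1}-x^k=(x^{k+1}-\hat x^{k+1})+(\hat x^{k+1}-x^k).
$$

Hence (4.1) has $B=0$.

One may also extend the idea of [11] by moving toward the projection of $x^k$ onto the intersection of all the half-spaces $\{x:\langle F(y^j),x-y^j\rangle\le0\}$, $j\le k$. The multipliers of this projection are nonnegative, so again $B=0$.

**Corollary 4.1.** *Consider methods of the form (1.2)–(1.3) with $\lambda_k\le\lambda$, on problems of arbitrary dimension with Lipschitz constant at most $1/(40\lambda)$. Fix $N$.*

(a) *There is one such problem on which every run with $B=0$ satisfies*
$$\|F(y^N)\|\ge\frac{10^{-5}R}{\lambda\sqrt{N+1}}.$$

(b) *If a method guarantees $\|F(y^N)\|\le\epsilon R$ on all such problems, where $\epsilon>0$, then on one of them*
$$B\ge\frac{10^{-5}}{2\epsilon}-\lambda\sqrt{N+1}.$$

**Proof.** Use Theorem 3.2 with $n\le N+3$. If $H\ge\lambda\sqrt{N+1}$, then $\|M\|\le1/(40\lambda)$. For (a) take $H=\lambda\sqrt{N+1}$. For (b) take $H=10^{-5}/(2\epsilon)$. The assertion is trivial if $H<\lambda\sqrt{N+1}$. Otherwise (3.16) excludes $\Lambda+B\le H$. □

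Thus, with bounded prediction sizes, a guaranteed rate $N^{-\gamma}$ with $\gamma>1/2$ requires negative weights of total size at least of order $N^\gamma$. Averaging the iterates is no exception, because passing from the last iterate to an average is a further correction whose negative weights count in $B$.

These statements concern orders of convergence and scalar coefficients. They leave room for constant-factor gains such as those reported in [11], and for acceleration on smaller classes such as gradient mappings.

## 5. Individual and random problems

Theorem 3.1 does not refer to a particular operator, so it applies beyond the worst case. Let $F(x)=M(x-x^*)$, where $M$ is bounded and skew-adjoint on a real Hilbert space. By the spectral theorem there is a finite symmetric measure $\sigma$, determined by $M$ and $x^0-x^*$, such that

$$
\|M^d(y^N-x^*)\|^2=\int\theta^{2d}|q_N(i\theta)|^2\,d\sigma(\theta),\qquad d=0,1. \tag{5.1}
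$$

Here $d=0$ gives the error and $d=1$ the residual. We assume that, for some positive $\rho,\theta_0,c_1,c_2$,

$$
c_1|\theta|^{2\rho-1}d\theta\le d\sigma(\theta)\le c_2|\theta|^{2\rho-1}d\theta\quad\text{on }[-\theta_0,\theta_0]. \tag{5.2}
$$

**Theorem 5.1.** *Assume (5.2), and let $d\in\{0,1\}$.*

(a) *There is $c>0$, depending only on $\rho,\theta_0,c_1$, such that every run of every length $N$ satisfies*

$$
\|M^d(y^N-x^*)\|\ge c\big(\sqrt{N+1}+\Lambda+B\big)^{-\rho-d}.
$$

(b) *Fix $\lambda>0$. For $0\le b\le\lambda(N+1)$, the infimum over proximal runs with $\lambda_k\equiv\lambda$ and $B\le b$ satisfies*

$$
\inf\|M^d(y^N-x^*)\|\asymp\big(\sqrt{N+1}+b\big)^{-\rho-d}, \tag{5.3}
$$

*with constants independent of $N$ and $b$. For $b=0$, PPA attains this order.*

**Proof.** Fix an integer $l>\rho+1$.

(a) Let $H$ be any number with $H\ge\sqrt{N+1}+\Lambda+B$, and put

$$
A=H\max\big\{400,\sqrt{40(l+2)}/\theta_0\big\},\qquad n=N+l+2.
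$$

Then $A\theta_0\ge\sqrt{40n}$. Theorem 3.1 applies to the coefficients divided by $A$. Write $q_N(z/A)=u(z)/Q(z)$ as in Lemma 2.1, and let $\Phi(\theta)=\theta^{2l}|u(i\theta)|^2$.

The quadrature rule with $n$ nodes is exact for $\Phi$ and $\theta^2\Phi$. By (2.4), $\int\theta^2\Phi g\le20n\int\Phi g$. Markov's inequality and (3.3) then give

$$
\int_{\theta^2\le40n}\Phi g\,d\theta\ge\tfrac12e^{-3l-5}. \tag{5.4}
$$

By (5.1) and (2.2),

$$
\|M^d(y^N-x^*)\|^2\ge\int\theta^{2d}|u(iA\theta)|^2e^{-A^2\theta^2/20}\,d\sigma(\theta). \tag{5.5}
$$

By (5.2), the right-hand side is at least

$$
c_1A^{-2d-2\rho}\int_{\theta^2\le40n}|\theta|^{2d+2\rho-1}|u(i\theta)|^2e^{-\theta^2/20}\,d\theta .
$$

Since $2l>2d+2\rho-1$, we have $|\theta|^{2d+2\rho-1}e^{-\theta^2/20}\ge c_3\theta^{2l}g(\theta)$ for some $c_3>0$ depending only on $\rho$ and $l$. Now (5.4) proves (a).

(b) The lower bound follows from (a). For the upper bound we may assume $N+1\ge l$, since PPA covers the remaining cases after the constant is enlarged.

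Let $m=\lfloor(N+1)/l\rfloor$ and $b'=\min\{b/l,\lambda m\}$. Then $m\ge(N+1)/(2l)$ and $b'\ge b/(2l)$. Apply the method of Theorem 3.3 $l$ times in succession, each time with $m$ proximal steps and allowance $b'$, restarting from the last proximal point. Use PPA for any remaining steps. The resulting run has $B\le b$, and it is PPA if $b=0$.

Let $f$ be the rational function of one block. Theorem 3.3, applied to plane rotations, gives

$$
|\theta|\,|f(i\theta)|\le\frac3{\lambda\sqrt m+b'}.
$$

For equal parameters, (3.17) is a convex combination of $x^0$ and the reflected point $2y^{k-1}-x^{k-1}$. The resolvent and its reflection are nonexpansive, so also $|f(i\theta)|\le1$. With $H'=\sqrt{N+1}+b$, it follows that

$$
|q_N(i\theta)|\le\min\big\{1,\ c_4/(H'|\theta|)\big\}^l,
$$

where $c_4$ depends only on $l$ and $\lambda$. Insert this bound in (5.1). Because $l>\rho+d$, the interval $[-\theta_0,\theta_0]$ contributes $O(H'^{-2\rho-2d})$. Its complement contributes $O(H'^{-2l})$, which is no larger in order. □

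For example, let $(Mx)_j=(x_{j+1}-x_{j-1})/2$ on $\ell^2(\mathbb Z)$, and let $x^0-x^*$ be a coordinate vector. Then $\sigma$ has density $1/(\pi\sqrt{1-\theta^2})$ on $(-1,1)$, so $\rho=1/2$. On this one problem, the best residual of a proximal run with constant parameter and nonnegative weights has order $N^{-3/4}$. An allowance $b=\lambda N$ improves it to $N^{-3/2}$.

The same orders hold for large random problems. Average-case acceleration with unrestricted coefficients was studied in [5].

**Corollary 5.1.** *Let $M=(G-G^T)/\sqrt{2n}$, where the $n\times n$ matrix $G$ has independent standard Gaussian entries. Let $F(x)=Mx$, and let $x^0$ be a deterministic unit vector. For each $\lambda>0$ there are $c,c'>0$ such that, for fixed $N$ and $0\le b\le\lambda(N+1)$,*

$$
c\big(\sqrt{N+1}+b\big)^{-3/2}\le\inf\|F(y^N)\|\le c'\big(\sqrt{N+1}+b\big)^{-3/2}
$$

*with probability tending to one as $n\to\infty$. The infimum is over all proximal runs with $\lambda_k\equiv\lambda$ and $B\le b$, including those whose coefficients depend on $M$.*

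**Proof.** By orthogonal invariance we may take $x^0$ uniform on the unit sphere and independent of $M$. Let $\sigma_n$ be the measure in (5.1). For a bounded continuous even function $\varphi$, the integral $\int\varphi\,d\sigma_n$ has, given $M$, mean $n^{-1}\operatorname{tr}\varphi(iM)$ and variance $O(1/n)$.

By Wigner's theorem [2, Theorem 2.5], the empirical eigenvalue distribution of the Hermitian matrix $iM$ converges to the measure $\sigma$ with density $\sqrt{4-\theta^2}/(2\pi)$ on $[-2,2]$. Hence $\sigma_n\to\sigma$ weakly in probability. The measure $\sigma$ satisfies (5.2) with $\rho=1/2$.

Use $H=(1+\lambda)\sqrt{N+1}+b$ for all runs. The right-hand side of (5.5) is then a quadratic form on the real polynomials $u$ of degree at most $N$, and its entries are integrals of bounded continuous functions. The form for $\sigma$ is positive definite. With probability tending to one, the form for $\sigma_n$ is therefore at least half of it. The proof of Theorem 5.1(a) now gives the lower bound for all runs simultaneously.

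For the upper bound take the run constructed in Theorem 5.1(b). Its function $\theta^2|q_N(i\theta)|^2$ is bounded and continuous, so (5.1) passes to the limit. □
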